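# Linear Slicing Is Nearly Optimal on the 2-Sphere for Every Pair of Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spherical Tree-Sliced Wasserstein (STSW) distance replaces the lines of the Sliced Wasserstein (SW) distance by trees, in order to retain more information about measures on a sphere. Nonlinear slices have been proposed for the same purpose. We determine when these devices give a polynomial gain. On $\mathbb S^2$ they never do. Every rotation-averaged tree-sliced distance of order one, with bounded projections and splitting maps given by elementary formulas or neural networks, is at most $C_\varepsilon\,\mathrm{SW}(\mu,\nu)^{1-\varepsilon}$ for all $\mu,\nu$. The underlying geometric fact is that the $L^1$ spherical cap discrepancy controls, in the same sense, the $L^1$ discrepancy of every convex shape. We derive it from a new $L^1$ estimate for the wave equation in $2+1$ dimensions. In every dimension, we show that STSW with $k$ edges is equivalent to STSW with one edge, up to an arbitrarily small loss in the exponent. In contrast, for every $d\ge3$, quadratic slices on $\mathbb S^d$ do give a polynomial gain.

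## 1 Introduction

A sliced distance compares two measures through one-dimensional images, and information is lost in the process. H. V. Tran et al. (2025) proposed to reduce this loss on the sphere by distributing mass over the edges of a spherical tree. They suggested two further directions: other ways to sample the trees, and generalized Radon transforms. All of these distances induce the weak topology once they are metrics, so any gain must be quantitative. We ask whether there are pairs of measures which such a distance separates polynomially better than SW does.

**Related work.** Spherical slicing was developed by Bonet et al. (2023) and Quellmalz et al. (2024), among others. Nonlinear slices appear in Kolouri et al. (2019), and are combined with trees in T. Tran et al. (2025). The existing sharp theory compares sliced distances with the Wasserstein distance in the worst case. In a ball of $\mathbb R^d$, Carlier et al. (2025) found the best exponent in $\mathrm W_1\lesssim \mathrm{SW}_1^{1/d}$, and Niles-Weed & Shkrob (2026) and Zighem (2026) settled the max-sliced and higher-order cases. Such exponents do not answer our question, because two distances with the same worst case can differ greatly on individual pairs.

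Our main analytic input is the $L^4$ wave envelope estimate of Guth, Wang & Zhang (2020). That estimate, its refinement by Maldague & Guth (2022), and the higher-dimensional square function estimates that Temur (2026) derives from OpenAI's local smoothing manuscript are upper bounds for waves. Duality turns $L^4$ upper bounds into lower bounds in $L^{4/3}$. The distance SW requires a lower bound in $L^1$, which to our knowledge was not available.

**Contribution.** We prove three results.

1. On $\mathbb S^2$, SW dominates every generalized tree-sliced distance on every pair of measures, up to the exponent $1-\varepsilon$ (Theorems 5.1 and 5.2). In the same sense, SW is invariant under diffeomorphisms of $\mathbb S^2$.
2. We express the space-time $L^1$ norm of a wave of frequency $\lambda$ in terms of the sizes of its wave packet coefficients, up to a factor $\lambda^\varepsilon$ (Theorem 4.2).
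3. In higher dimensions we separate the effect of trees from that of nonlinear slices. The trees of STSW give no polynomial gain (Theorem 5.3), while quadratic slices do (Theorem 5.4).

**Organization.** Section 2 recalls the distances and the $L^4$ estimate. Section 3 defines the class of distances under study. Section 4 states the $L^1$ estimate and links it to the sphere. Section 5 contains the comparison theorems. All proofs are in Appendix A.

## 2 Preliminaries

Throughout, $d\ge2$, $\mu,\nu\in\mathcal P(\mathbb S^d)$ and $m=\mu-\nu$. Spheres, orthogonal groups and Grassmannians carry their invariant probability measures.

**Sliced Wasserstein Distance.** We use order one. By the one-dimensional formula for $\mathrm W_1$, SW is the $L^1$ cap discrepancy:
$$\mathrm{SW}(\mu,\nu)=\int_{\mathbb S^d}\int_{-1}^1\big|m\{z:x\cdot z>t\}\big|\,dt\,dx .$$

**Spherical Tree-Sliced Wasserstein Distance.** A random spherical tree $\mathcal T$ has a uniform root $x$ and $k$ independent uniform edges $y_i\in\mathbb S^d\cap x^\perp$. Let $z'$ be the projection of $z$ onto $x^\perp$, and let $\zeta\in\mathbb R$. The splitting map of H. V. Tran et al. (2025) is
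$$\alpha(z,\mathcal T)=\operatorname{softmax}(\zeta\beta_1,\dots,\zeta\beta_k),\qquad \beta_i=|z'|\arccos\frac{z'\cdot y_i}{|z'|}.$$
The closed form for $\mathrm W_1$ on a tree gives
$$\mathrm{STSW}_k(\mu,\nu)=\mathbb E_{\mathcal T}\sum_{i=1}^k\int_0^\pi\Big|\int_{\arccos(x\cdot z)>t}\alpha(z,\mathcal T)_i\,dm(z)\Big|\,dt .$$
A change of variables and the triangle inequality show that $\mathrm{SW}\le\mathrm{STSW}_1\le\mathrm{STSW}_k$.

**Wave Envelope Estimate.** Cover the unit neighborhood of the light cone in $\mathbb R^3$, at heights $\approx\lambda$, by sectors $\theta$ of angular width $\approx\lambda^{-1/2}$. For dyadic $s\in[\lambda^{-1/2},1]$, group them into sectors $\tau$ of width $s$. For each $\tau$, tile $\mathbb R^3$ by boxes $U$ of size $s^2\times s\times1$. Their short side is along the generator of $\tau$, and their long side is along the corresponding light ray.

Theorem 1.3 of Guth, Wang & Zhang (2020), after rescaling, states that if $\widehat F_\theta$ is supported in $\theta$, then
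$$\Big\|\sum_\theta F_\theta\Big\|_4^4\le C_\varepsilon\lambda^\varepsilon\sum_s\sum_\tau\sum_U|U|^{-1}\Big(\int_U\sum_{\theta\subset\tau}|F_\theta|^2\Big)^2. \tag{1}$$
Constant factors in the heights and widths are handled by splitting into boundedly many pieces.

## 3 Generalized Spherical Tree-Sliced Wasserstein Distances

We call a set or map *definable* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries & Miller, 1994). This includes every map built from finitely many arithmetic operations, roots, exponentials, logarithms, inverse trigonometric functions and case distinctions. In particular, it includes networks of fixed architecture with ReLU, sigmoid or softmax units, viewed as functions of both inputs and weights.

**Definition 3.1 (Slicing scheme).** A *slicing scheme* consists of a definable set $\Theta$ of parameters and definable maps
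$$p:\mathbb S^d\times\Theta\to[0,\pi]^k,\qquad \alpha:\mathbb S^d\times\Theta\to\Delta_{k-1},$$
where $\Delta_{k-1}$ is the probability simplex. Given $\theta\in\Theta$ and $g\in \mathrm O(d+1)$, it sends the fraction $\alpha_i(g^{-1}z,\theta)$ of the mass at $z$ to position $p_i(g^{-1}z,\theta)$ on edge $i$. For a probability measure $\sigma$ on $\Theta$, the average tree Wasserstein distance is
$$\mathrm{GSTSW}(\mu,\nu)=\iint\sum_{i=1}^k\int_0^\pi\Big|\int(\alpha_i\mathbf 1_{p_i>t})(g^{-1}z,\theta)\,dm(z)\Big|\,dt\,dg\,d\sigma(\theta).$$

*Remark.* The definition includes SW, STSW with any rotation-invariant law of trees, and the hard splitting limits $\zeta\to\pm\infty$. It includes rotation-averaged polynomial and neural slices. The order-one distance of Bonet et al. (2023) is bounded by a multiple of such a distance, as one sees by cutting the circle.

A subset of $\mathbb S^2$ is *convex* if it is the intersection of $\mathbb S^2$ with a convex cone. We only consider Borel sets.

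**Lemma 3.2.** *For every definable family of subsets of $\mathbb S^2$ there is an integer $n$ such that the indicator of each member is, almost everywhere, a signed sum of at most $n$ indicators of convex sets.*

The proof is in Appendix A.6.

## 4 An $L^1$ Wave Envelope Estimate

Stereographic projection turns caps into discs. The mass of a disc, as a function of its center and radius, behaves like a wave. This section describes the $L^1$ norm of such a wave.

### 4.1 Wave packets and Frostman sequences

Let $P_\lambda=b_0(|D|/\lambda)$ be a Littlewood–Paley projection on $\mathbb R^2$, with $b_0$ supported in $[1/2,2]$. Put $h=\lambda^{-1/2}$.

*Phase space* consists of the pairs $p=(x,\vartheta)\in\mathbb R^2\times\mathbb R/2\pi\mathbb Z$. With $e_\vartheta=(\cos\vartheta,\sin\vartheta)$, we use the quasi-metric of Smith (1998),
$$\rho(p,p')=|\vartheta-\vartheta'|+|x-x'|+|(x-x')\cdot e_\vartheta|^{1/2}.$$
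A ball of radius $s\lesssim1$ has volume $\approx s^4$.

We use the standard wave packet frame. Take $\lceil 1/h\rceil$ equally spaced directions, smooth sector cutoffs whose squares sum to one on the support of the multiplier $P_\lambda$, and Fourier series on each sector. This gives packets $T$ with centers $p_T=(x_T,\vartheta_T)$. For each direction $e_T=e_{\vartheta_T}$, the points $x_T$ form a lattice of mesh $\approx h^2$ along $e_T$ and $\approx h$ along $e_T^\perp$. The frame functions are
$$\varphi_T(x)=\varphi\Big(\frac{(x-x_T)\cdot e_T}{h^2},\frac{(x-x_T)\cdot e_T^\perp}{h}\Big).$$
The profile $\varphi$ has uniform Schwartz bounds and spectrum in $[1/4,4]\times[-C_0,C_0]$. Write $\|b\|^2=h^3\sum|b_T|^2$. For $f$ in the range of $P_\lambda$, and for any sequence $b$,
$$f=\sum c_T\varphi_T,\qquad c_T=c_0h^{-3}\langle f,\varphi_T\rangle,\qquad \Big\|\sum b_T\varphi_T\Big\|_2\lesssim\|b\|, \tag{2}$$
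where $c_0>0$ is a constant. Let $\mathbb T$ be the set of packets with $|x_T|\le2$. We write $T\in B$ when $p_T\in B$.

**Definition 4.1.** A sequence $b$ on $\mathbb T$ is *Frostman* if $\|b\mathbf 1_B\|^2\le s^3$ for every ball $B$ of radius $s\ge h$. We set
$$\Lambda(f)=\sup_{b\text{ Frostman}}\ h^3\sum_{T\in\mathbb T}|b_T||c_T|.$$

**Theorem 4.2.** *Let $f=P_\lambda m_0$, where $m_0$ is a measure on the unit disc with total variation at most $2$. Let $u=e^{-it|D|}f$ and $\Omega=B(0,5)\times[1,2]$. For all $\varepsilon,N>0$,*
$$\Lambda(f)\le C_{\varepsilon,N}\lambda^\varepsilon\big(\|u\|_{L^1(\Omega)}+\lambda^{-N}\big).$$
*The inequality also holds with $\Lambda(f)$ and $\|u\|_{L^1(\Omega)}$ exchanged.*

The proof is in Appendix A.2. The difficulty is that pieces of $u$ with very different amplitudes might cancel in $L^1$. We replace the $L^1$ norm by an extremal weighted $L^2$ norm, in the spirit of the changes of density of Maurey (1974). We then recover each coefficient using only the times at which its packet avoids the places where the weight is large.

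### 4.2 From the sphere to waves and back

Let $\Pi$ be a stereographic projection of $\mathbb S^2$, and let $\widetilde m$ be the image under $\Pi$ of $m$ restricted to the complement of the pole. Fix $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$. Put $f=P_\lambda(\chi\widetilde m)$ and $u=e^{-it|D|}f$.

**Proposition 4.3.** *For every $N$,*
$$\|u\|_{L^1(\Omega)}\le C_N\big(\lambda^{3/2}\,\mathrm{SW}(\mu,\nu)+\lambda^{-N}\big).$$

Fix a smooth diffeomorphism $\Phi$ of $\mathbb S^2$. Let $A$ be a convex set with smooth boundary, and put $A_g=\Pi(\Phi^{-1}(gA))$. Let $G$ be the set of $g\in\mathrm{SO}(3)$ for which $A_g$ meets $\operatorname{supp}\chi$. We call $A$ *small* if its diameter is below a threshold, at most $1/10$ and depending on $\Phi$, which ensures that $A_g\subset B(0,2)$ for $g\in G$.

**Proposition 4.4.** *Uniformly over small smooth convex sets $A$,*
$$\int_G\Big|\int_{A_g}f\Big|\,dg\le C_{\varepsilon,N,\Phi}\big(\lambda^{-3/2+\varepsilon}\Lambda(f)+\lambda^{-N}\big).$$

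These propositions are proved in Appendices A.3 and A.4.

## 5 Comparison with Linear Slicing

### 5.1 The 2-sphere

**Theorem 5.1 (Caps dominate all convex shapes).** *Let $\Phi$ be a smooth diffeomorphism of $\mathbb S^2$, for instance the identity. For every $\varepsilon>0$, every convex set $A$ and all $\mu,\nu\in\mathcal P(\mathbb S^2)$,*
$$\int_{\mathrm{SO}(3)}\big|\Phi_\sharp\mu(gA)-\Phi_\sharp\nu(gA)\big|\,dg\le C_{\varepsilon,\Phi}\,\mathrm{SW}(\mu,\nu)^{1-\varepsilon}.$$

**Theorem 5.2 (Near-optimality of linear slicing).** *For every slicing scheme on $\mathbb S^2$, every smooth diffeomorphism $\Phi$ and every $\varepsilon>0$, there is $C$ such that*
$$\mathrm{GSTSW}(\Phi_\sharp\mu,\Phi_\sharp\nu)\le C\,\mathrm{SW}(\mu,\nu)^{1-\varepsilon}$$
*for all $\mu,\nu$ and all laws $\sigma$ of the parameter.*

The proofs are in Appendices A.5 and A.6.

*Remark.* Since $C$ does not depend on $\sigma$, the bound persists when $\zeta$, the shape of the tree, or the network weights are optimized for the given pair. Any inequality $\mathrm W_1\lesssim\mathrm{GSTSW}^\gamma$ yields $\mathrm W_1\lesssim\mathrm{SW}^{\gamma-\varepsilon}$. Taking the scheme to be SW itself gives
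$$\mathrm{SW}(\Phi_\sharp\mu,\Phi_\sharp\nu)\lesssim\mathrm{SW}(\mu,\nu)^{1-\varepsilon}.$$

### 5.2 Higher dimensions

**Theorem 5.3 (Many edges versus one).** *For all $d,k,\zeta$ and $\varepsilon\in(0,1)$,*
$$\mathrm{STSW}_1\le\mathrm{STSW}_k\le C_{d,k,\zeta,\varepsilon}\,\mathrm{STSW}_1^{1-\varepsilon}\qquad\text{on }\mathcal P(\mathbb S^d).$$

For a 2-plane $E\subset\mathbb R^{d+1}$, let $p_E(z)$ be the squared length of the projection of $z$ onto $E$. Then
$$\mathrm{QSW}(\mu,\nu)=\int\mathrm W_1(p_{E\sharp}\mu,p_{E\sharp}\nu)\,dE$$
comes from a slicing scheme with one edge.

**Theorem 5.4 (Quadratic slices give a polynomial gain).** *For every $d\ge3$ there are $c>0$ and pairs $\mu_j\ne\nu_j$ in $\mathcal P(\mathbb S^d)$ with $\mathrm{STSW}_1(\mu_j,\nu_j)\to0$ and*
$$\mathrm{QSW}(\mu_j,\nu_j)\ge c\,\mathrm{STSW}_1(\mu_j,\nu_j)^{1-\frac1{2d+2}}.$$

Thus Theorem 5.2 fails in every dimension $d\ge3$. The proofs are in Appendices A.7 and A.8.

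## 6 Conclusion

On $\mathbb S^2$, no rotation-averaged definable choice of trees, splitting maps or nonlinear projections improves polynomially on linear slicing, for any sequence of pairs of measures. In higher dimensions a polynomial improvement is possible. Quadratic slices provide it, while the trees of STSW do not.

These results concern exact distances of order one. They leave room for gains in constants, logarithms and Monte Carlo variance. We have not determined the best subpolynomial factor in Theorem 5.1.

---

# Supplement

## A Theoretical Proofs

### A.1 Properties of Frostman sequences

Fix integers $J\ge10$ and $N$, take $\lambda$ large, and put $K=\lceil h^{-1/J}\rceil$. We write $X\lessapprox Y$ if $X\le C_{J,N}K^CY$ with $C$ absolute. A bound of this form for every $J$ gives a loss of $C_\varepsilon\lambda^\varepsilon$. A quantity is *negligible* if it is $O(\lambda^{-n})$ for every $n$. For $f$ as in Theorem 4.2, we have $|c_T|\lesssim\lambda^2$, and $\sum_{T\notin\mathbb T}|c_T|$ is negligible. We abbreviate $\Lambda(f)$ to $\Lambda$.

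Put $u_T=e^{-it|D|}\varphi_T$ and
$$w_T(x,t)=\Big(1+|t|+\frac{|(x-x_T)\cdot e_T-t|}{h^2}+\frac{|(x-x_T)\cdot e_T^\perp|}h\Big)^{-1}.$$
On the rescaled sector of $T$, the function $|\xi|-\xi\cdot e_T$ has bounded derivatives. Hence $|\kappa(t)u_T|\lesssim_n w_T^n$ for every Schwartz function $\kappa$. For $t\in[1,2]$, the wave $u_T$ is therefore negligible outside the *plank*
$$\overline T=\{(x,t):\ 1\le t\le2,\ |(x-x_T)\cdot e_T-t|\le Kh^2,\ |(x-x_T)\cdot e_T^\perp|\le Kh\}.$$

**Lemma A.1.** *If $b$ is Frostman, then*
$$\int_\Omega\Big|\sum b_Tu_T\Big|^4\lessapprox\|b\|^2,\qquad \int\Big(\sum|b_T|^2\mathbf 1_{\overline T}\Big)^2\lessapprox\|b\|^2.$$

*Proof.* Suppose that $F_T$ has spectrum in the cone sector of $T$ and that $|F_T|\lesssim w_T^{20}$. Let $F_\theta$ be the sum of $b_TF_T$ over one direction. By Cauchy–Schwarz, $|F_\theta|^2\lesssim\sum|b_T|^2w_T^{20}$, with the sum over that direction.

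Take a box $U$ in (1) with center $(x_0,t_0)$ and direction $\vartheta_0$. Put $p_0=(x_0-t_0e_{\vartheta_0},\vartheta_0)$. If $|\vartheta_T-\vartheta_0|\lesssim s$, then $\rho(p_0,p_T)\lesssim s/w_T$ on $U$. Since $\int w_T^{10}\lesssim h^3$,
$$\int_U\sum_{\theta\subset\tau}|F_\theta|^2\lesssim\sum_{i\ge0}2^{-10i}\|b\mathbf 1_{B(p_0,2^is)}\|^2\lesssim s^3\approx|U|.$$
Thus (1) gives $\|\sum b_TF_T\|_4^4\lessapprox\sum_\theta\|F_\theta\|_2^2\lesssim\|b\|^2$.

For the first claim, take $F_T=\kappa(t)u_T$, where $|\kappa|\ge1$ on $[1,2]$ and $\widehat\kappa$ is supported in $[-1,1]$.

For the second, convolve $w_T^{20}$ with a nonnegative band-limited probability kernel adapted to the $h^2\times h\times1$ box, and modulate the result into the sector of $T$. This gives $F_T$ with $|F_T|\approx w_T^{20}$, so $|F_T|\gtrsim K^{-20}$ on $\overline T$. Apply the $L^4$ bound to $\pm b_T$ and average over independent signs. ∎

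**Lemma A.2.** *There are disjoint sets $\mathbb T_a\subset\mathbb T$, indexed by $O(\log\lambda)$ dyadic numbers $a$, outside which $|c_T|\le\lambda^{-N-10}$, such that:*

1. *$c\mathbf 1_{\mathbb T_a}/(2a)$ is Frostman, and $\|c\mathbf 1_{\mathbb T_a}\|^2\le2a\Lambda$;*
2. *$\mathbb T_a$ is covered by balls $B$ with radii $h\le s_B\lesssim1$ and $\sum s_B^3\le2\Lambda/a$.*

*Proof.* Start with a dyadic $a\le\lambda^C$ for which $c/(2a)$ is Frostman. While some ball $B$ satisfies $\|c\mathbf 1_B\|^2>a^2s_B^3$ on the remaining packets, move its remaining packets to $\mathbb T_a$. Bounded radii suffice, because one ball of bounded radius contains $\mathbb T$. Then halve $a$ and repeat, stopping after a stage with $a\le\lambda^{-N-10}$.

At the start of stage $a$, the remaining sequence divided by $2a$ is Frostman. Testing $\Lambda$ against $c\mathbf 1_{\mathbb T_a}/(2a)$ gives the first claim. Summing the selection inequalities gives the second. ∎

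### A.2 Proof of Theorem 4.2

Let $\mathbb T'$ be the set of packets $S$ with $|x_S|\le8$. The planks of $\mathbb T'$ in any one direction cover $\Omega$. Put
$$u_a=\sum_{T\in\mathbb T_a}c_Tu_T,\qquad Z_a=\bigcup_{T\in\mathbb T_a}\overline T.$$
The planks of the packets in a ball of radius $s$ lie in a box of size $O(Ks^2)\times O(Ks)\times O(1)$. Hence $Z_a$ is covered by planks of $\mathbb T'$ of total volume $\lessapprox\Lambda/a$. By Cauchy–Schwarz and (2),
$$\|u_a\|_{L^1(Z_a)}\lessapprox(\Lambda/a)^{1/2}(a\Lambda)^{1/2}=\Lambda.$$
Summing over $a$ proves the upper bound for $\|u\|_{L^1(\Omega)}$.

We turn to the main inequality. Set $v_0=\|u\|_{L^1(\Omega)}+\lambda^{-N}$. Among the weights
$$v=v_0+\sum_{S\in\mathbb T'}v_S\mathbf 1_{\overline S},\qquad v_S\ge0,$$
choose one minimizing $\int_\Omega|u|^2/v+\sum v_S|\overline S|$. A minimizer exists because the problem is finite-dimensional and coercive. Put $\gamma=\mathbf 1_\Omega|u|/v$ and $\mathcal E=\int_\Omega|u|^2/v$, and note that $\mathcal E\le\lambda^{N+C}$.

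The first-order conditions give $\int_{\overline S}\gamma^2\le|\overline S|$, with equality when $v_S>0$. Multiplying by $v_S$ and summing, we obtain the two facts that we need:
$$\int_{\overline S}\gamma^2\le|\overline S|\quad(S\in\mathbb T'),\qquad h^3\sum_Sv_S\le\mathcal E. \tag{3}$$

**Result 1.** *For every $M\ge1$, we have $\mathcal E\lessapprox Mv_0+M^{-1/2}\Lambda$.*

We have $\mathcal E=\int|u|\gamma$, and the set $\{\gamma\le M\}$ contributes at most $Mv_0$. By (3), $\int\gamma^2\lessapprox1$ and $\int_{Z_a}\gamma^2\lessapprox\Lambda/a$. The first of these bounds allows us to replace $u$ by $\sum u_a\mathbf 1_{Z_a}$, with error $\lessapprox\lambda^{-N}$.

Lemmas A.1 and A.2 give $\|u_a\|_{L^4(\Omega)}^4\lessapprox a^3\Lambda$. By Hölder's inequality,
$$\int_{Z_a\cap\{\gamma>M\}}|u_a|\gamma\le\|u_a\|_{L^4(\Omega)}\Big(M^{-2/3}\int_{Z_a}\gamma^2\Big)^{3/4}\lessapprox M^{-1/2}\Lambda.$$
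Summing over $a$ proves Result 1.

**Result 2.** *There are sets $\mathbb G_a\subset\mathbb T$, increasing in $a\ge v_0$ and equal to $\mathbb T$ for $a\ge\mathcal E/h^3$, such that for every Frostman $b$,*
$$\|b\mathbf 1_{\mathbb T\setminus\mathbb G_a}\|^2\lessapprox\mathcal E/a,\qquad \|c\mathbf 1_{\mathbb G_a}\|^2\lessapprox a(\mathcal E+v_0). \tag{4}$$

These two results imply the theorem. Split $\mathbb T$ into $\mathbb G_{v_0}$ and the $O(\log\lambda)$ sets $\mathbb G_{2a}\setminus\mathbb G_a$ with $a=2^iv_0$. Every Frostman sequence has $\|b\|\lesssim1$. Cauchy–Schwarz on each set and (4) therefore give $\Lambda\lessapprox\mathcal E+v_0$. By Result 1,
$$\Lambda\le C'K^C(Mv_0+M^{-1/2}\Lambda).$$
Choosing $M=(2C'K^C)^2$ gives $\Lambda\lessapprox v_0$. It remains to prove Result 2.

*Step 1: a hierarchy of cells.* For $0\le j\le J$ let $s_j=K^jh$, so that $1\le s_J\le2$. Define
$$\rho_j(p,p')=\frac{|\vartheta-\vartheta'|}{s_j}+\frac{|x-x'|}h+\Big(\frac{|(x-x')\cdot e_\vartheta|}{hs_j}\Big)^{1/2}.$$
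These functions are symmetric and satisfy the triangle inequality up to absolute constants, and $\rho_{j+1}\le\rho_j$. Let $p(t)=(x+te_\vartheta,\vartheta)$ be the flow. Flowing two points for a time at most $K^{-j}=h/s_j$ changes their $\rho_j$-distance by a bounded factor.

Fix a maximal 1-separated net for each $\rho_j$. By volume comparison, a $\rho_j$-ball of radius $r\ge1$ contains $O(r^4)$ net points.

A *cell of level $j$* is a pair $Q=(I,q)$. Here $I$ is a $K$-adic subinterval of $[1,2)$ of length $K^{-j}$, with left endpoint $t_I$, and $q$ is a point of the $j$-th net. The position of $Q$ at time $t\in I$ is $Q[t]=q(t-t_I)$.

For $T\in\mathbb T$ and $t\in[1,2)$, we define cells $Q_j(T,t)$ whose intervals contain $t$. At level $0$, use the net point nearest to $p_T(1)$. At level $j+1$, with interval $I$, use the net point nearest to $Q_j(T,t)[t_I]$. Ties are broken by a fixed rule. The cells have three properties:

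- **(a)** $Q_j(T,t)$ is constant in $t$ on each interval of level $j$.
- **(b)** For $i\ge j$, the cell $Q_i(T,t)$ is determined by $Q_j(T,t)$ and $t$.
- **(c)** $\rho_j\big(Q_j(T,t)[t],p_T(t)\big)\le C_J$.

The first two hold by construction. The third follows by induction from the flow property and $\rho_{j+1}\le\rho_j$.

For $S\in\mathbb T'$ and $Q=(I,q)$ of level $j$, write $S\sim Q$ if $\rho_j(p_S(t_I),q)\le K^2$. For given $S$ and $I$ there are $O(K^8)$ such cells. Define the *load*
$$L(Q)=K^{-j}\sum_{S\sim Q}v_S.$$
There are $K^j$ intervals of level $j$, so (3) gives $\sum_QL(Q)\lessapprox\mathcal E/h^3$. It also gives $L(Q)\le\mathcal E/h^3$ for every $Q$.

Call $Q$ *light* if $L(Q)\le a$, and *heavy* otherwise. Let $Y_T$ be the set of times $t$ at which all the cells $Q_j(T,t)$ are light. Define
$$\mathbb G_a=\{T\in\mathbb T:|Y_T|\ge1/2\}.$$

*Step 2: the first inequality in (4).* For a cell of level $j$ with $Q[t]=(x_Q(t),\vartheta_Q)$, let
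$$Q^*=\{(x,t):t\in I,\ |x-x_Q(t)|\le K^2h,\ |(x-x_Q(t))\cdot e_{\vartheta_Q}|\le K^4hs_j\}.$$
Then $|Q^*|\lessapprox K^{-j}h^2s_j=h^3$. Let $E$ be the union of the sets $Q^*$ over heavy cells. The bound on the total load gives $|E|\lessapprox\mathcal E/a$.

By (c), the slice of $\overline T$ at time $t$ lies in $Q_j(T,t)^*$. Hence at least half of $\overline T$ lies in $E$ when $T\notin\mathbb G_a$. For $b'=b\mathbf 1_{\mathbb T\setminus\mathbb G_a}$, Cauchy–Schwarz and Lemma A.1 give
$$\|b'\|^2\le\int_E\sum|b'_T|^2\mathbf 1_{\overline T}\lessapprox|E|^{1/2}\|b'\|.$$
This is the first inequality in (4).

*Step 3: a flux estimate.* Let $w=e^{-it|D|}w_0$, where every frequency of $w_0$ makes an angle at least $s/2$ with $e_S$. Use coordinates in which $e_S=(1,0)$. On a plane $x_1-t=\mathrm{const}$, the frequencies of $w$ in the variables $(x_2,t)$ are $(\xi_2,\xi_1-|\xi|)$. This map is injective on the spectrum of $w_0$, and its Jacobian is $1-\xi_1/|\xi|\gtrsim s^2$. Applying Plancherel's theorem on each such plane, we get
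$$\int_{\overline S}|w|^2\lesssim Kh^2s^{-2}\|w_0\|_2^2. \tag{5}$$

*Step 4: the second inequality in (4).* Put $X=\|c\mathbf 1_{\mathbb G_a}\|$ and
$$H(x,t)=\sum_{T\in\mathbb G_a}c_T\mathbf 1_{Y_T}(t)\,u_T(x,t).$$
By unitarity, $\langle u(t),u_T(t)\rangle=c_0^{-1}h^3c_T$ at every time. Up to negligible errors,
$$X^2\lesssim\Big|\int_\Omega u\overline H\Big|\le\mathcal E^{1/2}\Big(\int_\Omega|H|^2v\Big)^{1/2}.$$
It suffices to show that $\int_\Omega|H|^2v\lessapprox aX^2$ up to negligible errors. Such errors are harmless in (4), since $av_0\ge\lambda^{-2N}$. The constant part $v_0$ of the weight contributes $O(v_0X^2)$, by (2) at each time.

Fix $S\in\mathbb T'$. Say that $T$ has class $0$ if $|\vartheta_T-\vartheta_S|\le Ks_0$, and class $j\ge1$ if $s_j<|\vartheta_T-\vartheta_S|\le Ks_j$. Suppose that $T$ has class $j$ and that $\overline T$ meets $\overline S$ at time $t$. Then $\rho_j(p_T(t),p_S(t))\lesssim K$. By (c) and the flow property, $S\sim Q_j(T,t)$.

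We may therefore group the packets of class $j$ by their cell of level $j$. By (a) and (b), on $\overline S$ and up to a negligible error,
$$H=\sum_{j=0}^J\ \sum_{\substack{Q=(I,q)\text{ of level }j\\ S\sim Q,\ Q\text{ light}}}\mathbf 1_I(t)\,\epsilon_Q(t)\,w_{Q,S}.$$
Here $\epsilon_Q(t)\in\{0,1\}$ records whether the cells of higher level determined by $Q$ and $t$ are all light. The function $w_{Q,S}$ is the sum of $c_Tu_T$ over those $T\in\mathbb G_a$ of class $j$ whose level-$j$ cell on $I$ is $Q$, and whose cells of lower level on $I$ are light. These conditions do not involve $t$, so $w_{Q,S}$ is an exact wave.

Let $e(Q)=h^3\sum|c_T|^2$, summed over all $T\in\mathbb G_a$ whose level-$j$ cell on $I$ is $Q$. Then
$$\int_{\overline S}|w_{Q,S}|^2\lessapprox K^{-2j}e(Q).$$
For $j\ge1$ this follows from (5) with $s=s_j$ and from (2). For $j=0$ it follows from conservation of the $L^2$ norm.

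At each time, only $O(JK^8)$ terms occur in the formula for $H$. Consequently,
$$\sum_Sv_S\int_{\overline S}|H|^2\lessapprox\sum_j\sum_{Q\text{ light}}K^{-2j}e(Q)\sum_{S\sim Q}v_S\le a\sum_jK^{-j}\sum_{Q\text{ of level }j}e(Q).$$
Each packet is assigned to exactly $K^j$ cells of level $j$. The right side therefore equals $(J+1)aX^2$. This proves Result 2 and the theorem. ∎

### A.3 Proof of Proposition 4.3

Let $\delta=\mathrm{SW}(\mu,\nu)$ and $V(x,r)=\widetilde m(B(x,r))$. The map from $(x,r)$ to the center and height of the cap $\Pi^{-1}B(x,r)$ is a diffeomorphism onto an open set. Hence $|V|\le2$ and
$$\int_{1/2}^3\int_{B(0,6)}|V|\,dx\,dr\lesssim\delta.$$

By the Bessel asymptotics, for large $|\xi|$,
$$\widehat{\mathbf 1_{B(0,r)}}(\xi)=\sum_\pm e^{\pm ir|\xi|}a_\pm(r,|\xi|),$$
where $a_\pm$ are elliptic symbols of order $-3/2$, smooth in $r$. Choose a Schwartz function $\kappa$ with $\widehat\kappa=1$ on $[1/5,5]$ and $\operatorname{supp}\widehat\kappa\subset(0,\infty)$. Choose $\psi\in C_c^\infty((1/2,3))$ equal to $1$ near $[1,2]$. For $t\in[1,2]$, put
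$$V_t=\int\lambda\kappa(\lambda(r-t))\,\psi(r)\,V(\cdot,r)\,dr.$$
Then $|V_t|\lesssim1$ and $\int_1^2\|V_t\|_{L^1(B(0,6))}\,dt\lesssim\delta$.

Taylor expansion of $\psi a_\pm$ at $r=t$ shows that, for $\lambda/4\le|\xi|\le4\lambda$,
$$\widehat V_t(\xi)=\lambda^{-3/2}e^{-it|\xi|}\,a_t(|\xi|/\lambda)\,\widehat{\widetilde m}(\xi).$$
Here $a_t(s)$ equals $\lambda^{3/2}a_-(t,\lambda s)$ up to an error that is negligible in $C^\infty([1/4,4])$. For large $\lambda$, the function $1/a_t$ therefore has uniformly bounded derivatives.

For $|\eta|\le\lambda/8$, it follows that
$$e^{-it|D|}P_\lambda(e^{i\eta\cdot x}\widetilde m)=\lambda^{3/2}e^{i\eta\cdot x}M_{t,\eta}(D)V_t,$$
where
$$M_{t,\eta}(\xi)=\frac{b_0(|\xi+\eta|/\lambda)\,e^{-it(|\xi+\eta|-|\xi|)}}{a_t(|\xi|/\lambda)}.$$
The kernel of this multiplier is $O_n\big((1+|\eta|)^n\lambda^2(1+\lambda|x|)^{-n}\big)$. The left side thus has $L^1(\Omega)$ norm at most $C_N(1+|\eta|)^{C_N}(\lambda^{3/2}\delta+\lambda^{-N})$. Now integrate against $\widehat\chi(\eta)$. The range $|\eta|>\lambda/8$ is negligible. ∎

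### A.4 Proof of Proposition 4.4

Parametrize $\partial A$ by $\tau$, where $d\tau$ is arclength multiplied by one plus the absolute geodesic curvature. By convexity and Gauss–Bonnet, $\tau$ ranges over an interval of length at most $4\pi$.

For $g\in G$, let $\Gamma_g(\tau)=(x,\vartheta)$ be the corresponding point of $\partial A_g$, together with the angle of its outward normal. We have $|x'|+|\vartheta'|\lesssim1$ and $x'\cdot e_\vartheta=0$. Hence
$$\rho(\Gamma_g(\tau),\Gamma_g(\tau'))\lesssim|\tau-\tau'|. \tag{6}$$
For fixed $\tau$, the image of $dg|_G$ under $g\mapsto\Gamma_g(\tau)$ has bounded density. This is because $\mathrm{SO}(3)$ acts simply transitively on the unit tangent bundle.

**Result 1.** *We have $|\int_{A_g}\varphi_T|\lesssim h^2\int\kappa_T(\Gamma_g(\tau))\,d\tau$, where*
$$\kappa_T(x,\vartheta)=w_T(x,0)^{10}\big(1+|\sin(\vartheta-\vartheta_T)|/h\big)^{-2}.$$

This is a version of the decay of curvelet coefficients along an edge (Candès & Donoho, 2004) that uses only total curvature.

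Let $X=(X_1,X_2)$ be the argument of $\varphi$ in the definition of $\varphi_T$, and let $\omega=\vartheta-\vartheta_T$. The boundary has slope $q=dX_2/dX_1=-h\cot\omega$. Put $\Psi=\partial_1^{-1}\varphi$. By Green's formula,
$$\int_{A_g}\varphi_T=h^3\oint\Psi\,dX_2.$$
Take a smooth cutoff $\psi(q)$, equal to $1$ near $0$ and supported in $|q|\le1/(8C_0)$. By the location of the spectrum of $\varphi$, the function
$$R(X,q)=q\psi(q)\,(\partial_1+q\partial_2)^{-1}\Psi(X)$$
is smooth in $q$ with values in the Schwartz space. Along the boundary, $dR=\psi\Psi\,dX_2+\partial_qR\,dq$. Therefore
$$\oint\Psi\,dX_2=\oint(1-\psi)\Psi\,dX_2-\oint\partial_qR\,dq.$$
In the first integral on the right, $|\sin\omega|\lesssim h$ and $|dX_2|\lesssim d\tau/h$. In the second, $|\sin\omega|\gtrsim h$ and $|dq|\lesssim h\,d\tau/\sin^2\omega$. This proves Result 1.

**Result 2.** *For $\varepsilon>0$ and $F\in L^2(\mathbb S^2)$,*
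$$\int_{\mathrm{SO}(3)}\Big|\int_{gA}F\Big|^2dg\lesssim_\varepsilon\|F\|^2_{H^{-3/2+\varepsilon}}.$$

This is a spherical counterpart of the planar theorem of Podkorytov (1991). Write $F_\ell$ for the component of $F$ of degree $\ell$. By Schur orthogonality, the left side equals
$$\sum_\ell\frac{\|F_\ell\|_2^2\,\|(\mathbf 1_A)_\ell\|_2^2}{2\ell+1}.$$
It suffices to prove $\|(\mathbf 1_A)_\ell\|_2^2\lesssim\ell^{-2}\log\ell$ for $\ell\ge2$.

Use longitude $\theta$ and latitude $y$. Apply the same identity to the harmonic $e^{i\ell\theta}\cos^\ell y$, whose squared norm is $\approx\ell^{-1/2}$. If $I(g)$ is its integral over $gA$, then
$$\|(\mathbf 1_A)_\ell\|_2^2\approx\ell^{3/2}\int|I(g)|^2dg.$$
The integral $I(g)$ is exponentially small unless $gA\subset\{|y|\le1/2\}$. In that case,
$$\ell|I|\approx\Big|\oint e^{i\ell\theta}w(y)\,dy\Big|,\qquad w=\cos^{\ell+1}y.$$
With $W=e^{-\ell y^2/4}$, we have $w\le W$ and $|w'|\lesssim\sqrt\ell\,W$. We bound $I$ in two ways.

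First, rotate about the polar axis so that $|\theta|\le1/2$ on $gA$. The level curves of $y_*=\tan y/\cos\theta$ lie on great circles. By convexity, $y_*$ takes almost every value at most twice on the boundary. Since $|y|\approx|y_*|$ and $|dy|\lesssim|dy_*|+|y_*||d\theta|$, we get $\oint W|dy|\lesssim\ell^{-1/2}$. Thus $|I|\lesssim\ell^{-3/2}$.

Second, write the slope of the boundary as $q=dy/d\theta=\cot\omega$. Let $\psi(q)$ be a smooth cutoff at scale $|q|\approx\sqrt\ell$. Split
$$w\,dy=(1-\psi)w\,dy+\psi qw\,d\theta,$$
and integrate the second term by parts against $e^{i\ell\theta}$. Using $|dq|\lesssim d\tau/\sin^2\omega$, we obtain
$$\ell|I|\lesssim\oint\frac{W(y)}{1+\sqrt\ell\,|\sin\omega|}\,d\tau.$$
For fixed $\tau$, the pair $(y,\omega)$ has bounded density. Hence $\int|I|\,dg\lesssim\ell^{-2}\log\ell$.

Multiplying the two bounds gives $\int|I|^2dg\lesssim\ell^{-7/2}\log\ell$, which proves Result 2.

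**Result 3.** *Let $b$ be supported in a ball $B$ of radius $h\le s\lesssim1$, and let $f_B=\sum b_T\varphi_T$. Then*
$$\int_G\Big|\int_{A_g}f_B\Big|\,dg\lessapprox h^3s^{3/2}\|b\|.$$

Let $G_B$ be the set of $g\in G$ for which $\Gamma_g$, with either orientation of the normal, comes within distance $Cs$ of the center of $B$. Here $C$ is a large constant. By (6), such an approach is detected, after enlarging $C$, at one of $O(1/s)$ fixed values of $\tau$. Each value contributes measure $O(s^4)$, so $|G_B|\lesssim s^3$.

Cut off $f_B$ smoothly outside $B(0,2)$ and pull it back to the sphere as a density. Sobolev norms are preserved up to constants by this operation. Result 2 and (2) then bound the $L^2(G)$ norm of $\int_{A_g}f_B$ by $C_\varepsilon\lambda^{-3/2+\varepsilon}\|b\|$. Cauchy–Schwarz gives the required bound on $G_B$.

Outside $G_B$ we use Result 1. Consider the points of phase space that are at distance at least $s$ from $p_T$ for both orientations. The integral of $\kappa_T$ over these points is $O(h^4\cdot h/s)$. For $T\in B$, it follows that
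$$\int_{G\setminus G_B}\Big|\int_{A_g}\varphi_T\Big|\,dg\lesssim h^7/s.$$
The ball contains $O((s/h)^4)$ packets, so $\sum|b_T|\lesssim(s/h)^2h^{-3/2}\|b\|$. The contribution of $G\setminus G_B$ is therefore $O(h^{7/2}s\|b\|)$. Since $h\le s$, Result 3 follows.

Finally, partition each $\mathbb T_a$ among the balls of Lemma A.2. By Result 3 and Cauchy–Schwarz, its contribution is
$$\lessapprox h^3\Big(\sum s_B^3\Big)^{1/2}\|c\mathbf 1_{\mathbb T_a}\|\le2\lambda^{-3/2}\Lambda.$$
Sum over $a$. The discarded coefficients contribute $O(\lambda^{-N})$. ∎

### A.5 Proof of Theorem 5.1

For every signed measure $m'$ of total variation at most $2$, Fubini's theorem gives
$$\int\Big|\int F(g^{-1}z)\,dm'(z)\Big|\,dg\le2\|F\|_{L^1(\mathbb S^2)}. \tag{7}$$
Cut $A$ along a fixed fine geodesic triangulation, and approximate each piece in measure by smooth convex sets. By (7), we may assume that $A$ is small and smooth. After a partition of unity subordinate to finitely many open hemispheres, it suffices to bound
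$$\int_G|\langle\chi\widetilde m,\mathbf 1_{A_g}\rangle|\,dg.$$

Let $\delta=\mathrm{SW}(\mu,\nu)$. If $\delta=0$, then $\mu=\nu$, so we may assume that $\delta$ is positive and small. Choose dyadic $\lambda_0\approx\delta^{-\varepsilon}$ and $\lambda_1\approx\delta^{-1}$. We split $\chi\widetilde m$ into three frequency ranges.

**Low frequencies.** View $m$ as a measure on $\mathbb R^3$. For a unit vector $x$ and $r>0$, the quantity $|\widehat m(rx)|$ is at most $r$ times the $\mathrm W_1$ distance between the projections of $\mu$ and $\nu$ onto $x$. Extend a test function $F$ from the sphere to $\mathbb R^3$ with compact support. Fourier inversion in polar coordinates gives $|\int F\,dm|\lesssim\|F\|_{C^5}\,\delta$. The frequencies up to $\lambda_0$ therefore contribute $O(\lambda_0^5\delta)=O(\delta^{1-5\varepsilon})$.

**Middle frequencies.** Let $\lambda_0<\lambda\le\lambda_1$. Proposition 4.4, Theorem 4.2 and Proposition 4.3 bound the contribution of $P_\lambda$ by $C\lambda^{2\varepsilon}(\delta+\lambda^{-N})$. With $N\ge1/\varepsilon$, the sum over dyadic $\lambda$ is $O(\delta^{1-2\varepsilon})$.

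**High frequencies.** A fixed point lies within distance $r$ of $\partial(gA)$ with probability $O(r)$. Hence
$$\int_G|\mathbf 1_{A_g}(x)-\mathbf 1_{A_g}(x-y)|\,dg\lesssim|y|.$$
Integrate this against the absolute value of the kernel of $P_{\le\lambda_1}$ and against $|\chi\widetilde m|$. The frequencies above $\lambda_1$ contribute $O(1/\lambda_1)=O(\delta)$.

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.6 Proofs of Lemma 3.2 and Theorem 5.2

Project the sphere radially onto the six faces of a cube. These charts are definable and preserve convexity. In each face, apply $C^2$ cell decomposition to the family, with the parameters as the first coordinates (van den Dries, 1998, Chapters 3 and 7).

Up to null sets, each member is then a disjoint union of boundedly many regions
$$\{a<x<b,\ f_1(x)<y<f_2(x)\}\subset[-1,1]^2.$$
After one further decomposition, $f_1''$ and $f_2''$ have constant signs. Each region is the difference of two subgraphs in $(a,b)\times[-1,1]$. The subgraph of a concave function is convex. The subgraph of a convex function is a rectangle minus a convex set. This proves Lemma 3.2.

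For Theorem 5.2, write
$$\alpha_i\mathbf 1_{p_i>t}=\int_0^1\mathbf 1_{\{\alpha_i>r,\ p_i>t\}}\,dr.$$
The sets on the right form a definable family indexed by $(\theta,r,t)$. Apply Lemma 3.2, discard null sets by (7), and apply Theorem 5.1 to each convex piece. The bound is uniform in $(\theta,r,t)$. Finally, $\mathrm O(3)=\pm\mathrm{SO}(3)$, and the antipodal image of a convex set is convex. ∎

### A.7 Proof of Theorem 5.3

Put $\omega(t)=(1-t^2)^{-1/2}\mathbf 1_{|t|<1}$ and $V(x,t)=m\{z:x\cdot z>t\}$. Then
$$\delta:=\mathrm{STSW}_1(\mu,\nu)=\iint|V(x,t)|\,\omega(t)\,dt\,dx.$$
We may assume that $0<\delta\le1$. Write $z=(z_1,z')\in\mathbb R\times\mathbb R^d$, and define
$$[F]=\int_{\mathrm O(d+1)}\int\Big|\int F(g^{-1}z,t)\,dm(z)\Big|\,\omega(t)\,dt\,dg.$$
By invariance, $\mathrm{STSW}_k$ is the average of $\sum_i[\alpha_i(z')\mathbf 1_{z_1>t}]$ over trees with root $(-1,0)$. Fix a Schwartz function $\chi$ on $\mathbb R^d$, positive on the closed unit ball, with spectrum in the unit ball.

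**Result 1.** *For $\eta\in\mathbb R^d$, $L=1+|\eta|$ and $0<s<1$,*
$$[e^{i\eta\cdot z'}\chi(z')\mathbf 1_{z_1>t}]\lesssim(L\delta)^s\log(2/\delta).$$

This is trivial if $L\delta\ge1$, so assume $L\delta<1$. Let $H_\lambda$ be the smooth truncation of $\mathbf 1_{(0,\infty)}$ by a multiplier equal to $1$ on $[-\lambda,\lambda]$ and supported in $[-2\lambda,2\lambda]$. Choose dyadic $\lambda_0\approx100L$ and $\lambda_1\approx\lambda_0\delta^{-2}$. Replacing $\mathbf 1_{z_1>t}$ by $H_{\lambda_1}(z_1-t)$ costs $O(\lambda_1^{-1/2})=O(\delta)$.

For the term $H_{\lambda_0}$, insert a fixed smooth cutoff in $z_1$ equal to $1$ on $[-1,1]$. The resulting function $F$ satisfies $\int|\xi||\widehat F|\lesssim L\log(2L)$, uniformly in $|t|\le1$. This is the norm used by Barron (1993). Since $\int|\widehat m(g\xi)|\,dg\le|\xi|\delta$, the term contributes $O(L\delta\log(2L))$.

It remains to treat $O(\log(2/\delta))$ functions $F(z_1-t,z')$, where
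$$F(z)=\psi(z_1)e^{i\eta\cdot z'}\chi(z'),\qquad\psi=H_{2\lambda}-H_\lambda,\qquad\lambda\ge\lambda_0.$$
Substituting $\xi=r(1,v)$ in the Fourier inversion formula gives
$$F(z)=\int_{\mathbb R^d}f_v(z_1+v\cdot z')\,dv,\qquad \widehat f_v(r)=c|r|^d\widehat\psi(r)\widehat\chi(rv-\eta).$$
The function $f_v$ vanishes unless $v$ lies in a set of volume $O(L\lambda^{-d})$. On that set $|v|\le1/R$, where $R=\lambda/L$. The support of $\widehat f_v$ has length $O(R)$, and its $j$-th derivative is $O(\lambda^{d-1}R^{-j})$. Hence
$$|f_v'(r)|\lesssim\lambda^dR(1+R|r|)^{-2}.$$

Let $a=|(1,v)|$ and $x_v=(1,v)/a$. Integration by parts gives
$$\int f_v(a\,x_v\cdot g^{-1}z-t)\,dm(z)=\int_{-1}^1a\,f_v'(ar-t)\,V(gx_v,r)\,dr.$$
We have $|a-1|\le1/R$. On $(-1,1)$, the Hardy–Littlewood maximal function of $\omega$ is $O(\omega)$. Therefore
$$\int|f_v'(ar-t)|\,\omega(t)\,dt\lesssim\lambda^d\omega(r)\qquad(|r|<1).$$
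Integrating over $r$, $g$ and $v$ gives $[F(z_1-t,z')]\lesssim L\delta$. This proves Result 1.

**Result 2.** *For $0<s<1$, let $\mathcal A_s$ be the Banach algebra with norm $\int(1+|\eta|)^s|\widehat F(\eta)|\,d\eta$. On the unit ball, $\alpha_i/\chi$ agrees with an element of $\mathcal A_s$ whose norm is bounded uniformly in the tree.*

Let $z''$ be the component of $z'$ orthogonal to $y_i$. Away from the origin, $\beta_i$ is a smooth function plus $|z''|$ times a smooth function. A smooth, compactly supported multiple of $|z''|$ has Fourier transform
$$O\big((1+|\eta''|)^{-d}(1+|\eta\cdot y_i|)^{-3}\big),\qquad\eta''\in\mathbb R^{d-1}.$$
It therefore belongs to $\mathcal A_s$. By homogeneity, the part of $\beta_i$ at $|z'|\approx2^{-j}$ has norm $O(2^{-j(1-s)})$. Thus $\beta_i$ agrees on the unit ball with a compactly supported real function $b_i\in\mathcal A_s$.

The function $\sum_je^{\zeta b_j}$ is bounded away from zero. By Wiener's lemma, it is invertible in $\mathbb C\oplus\mathcal A_s$. Rotations act continuously on this algebra, inversion is continuous, and the space of trees is compact, so the bounds are uniform. Multiplying by a smooth localization of $1/\chi$ proves Result 2.

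Expand $\alpha_i/\chi$ as a Fourier integral and apply Result 1. This gives $\mathrm{STSW}_k\lesssim\delta^s\log(2/\delta)$ for every $s<1$. ∎

### A.8 Proof of Theorem 5.4

Let $H$ be a real spherical harmonic of degree $2j$, and let $XH(E)$ be its mean over the unit circle of the plane $E$. Both distances depend only on $\mu-\nu$, so we evaluate them on $m=H\,dz$.

**Result 1.** *We have*
$$\mathrm{STSW}_1\lesssim j^{-(d+1)/2}\|H\|_1,\qquad\mathrm{QSW}\gtrsim j^{-d/2}\int|XH(E)|\,dE.$$

We use standard facts about Jacobi polynomials (Szegő, 1975, Chapters 4 and 8). We have $P_n^{(a,b)}(1)\approx n^a$. Both the weighted $L^2$ norm and the $L^1([-1/2,1/2])$ norm of $P_n^{(a,b)}$ are $\approx n^{-1/2}$. Moreover,
$$\int_t^1(1-r)^a(1+r)^bP_n^{(a,b)}(r)\,dr=\frac{(1-t)^{a+1}(1+t)^{b+1}}{2n}P_{n-1}^{(a+1,b+1)}(t). \tag{8}$$

The mean of $H$ over $\{x\cdot z=r\}$ is $H(x)P_{2j}^{(a,a)}(r)/P_{2j}^{(a,a)}(1)$, with $a=d/2-1$. Formula (8) and Cauchy–Schwarz give the first bound, with factor $j^{-a-3/2}$.

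Now take $a=(d-3)/2$. The variable $p_E$ has density proportional to $(1-p)^a$ on $[0,1]$. The average of $H$ over $\mathrm O(E)\times\mathrm O(E^\perp)$ is a polynomial of degree at most $j$ in $p_E$, orthogonal to those of degree less than $j$. Its value at $p_E=1$ is $XH(E)$. It therefore equals
$$XH(E)\,\frac{P_j^{(a,0)}(2p_E-1)}{P_j^{(a,0)}(1)}.$$
Formula (8) gives the second bound, again with factor $j^{-a-3/2}$.

**Result 2.** *For large $j$ there is a real harmonic $H\ne0$ of degree $2j$ with $\int|XH|\,dE\gtrsim j^{-1/4}\|H\|_1$.*

Let $v=e+ie'$, where $(e,e')$ is a uniform orthonormal pair in the hyperplane $\mathbb R^d\times\{0\}$. The polynomial $Y_v(z)=(v\cdot z)^{2j}$ is harmonic. Let $H$ be the centered complex Gaussian harmonic such that
$$\mathbb E|\mathcal L(H)|^2=\mathbb E_v|\mathcal L(Y_v)|^2$$
for every linear functional $\mathcal L$.

For a unit vector $x$ in the hyperplane, $|v\cdot x|^2$ has the law $\mathrm{Beta}(1,(d-2)/2)$. Hence
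$$\mathbb E|H(z)|\approx(1-z_{d+1}^2)^j\,j^{-(d-2)/4},\qquad\mathbb E\|H\|_1\approx j^{-d/4}.$$

Every plane $E$ has an orthonormal basis $(x,y)$ with $x$ in the hyperplane. Direct integration gives
$$XY_v(E)=4^{-j}\binom{2j}j\big((v\cdot x)^2+(v\cdot y)^2\big)^j.$$
We claim that
$$\mathbb P\big(|v\cdot x|^2\ge1-1/j,\ \ |v\cdot y|^2\le2/j\big)\gtrsim j^{-(d-1)/2}.$$
Only the projection of $y$ onto the hyperplane matters. This projection is orthogonal to $x$ and has length at most one, so it suffices to treat a unit vector $y\perp x$ in the hyperplane.

By invariance, fix the plane spanned by $e,e'$ and let $(x,y)$ be random. The first condition has probability $\approx j^{-(d-2)/2}$. Given such an $x$, choose the basis of the fixed plane so that $e'\perp x$. Then $|e\cdot y|^2\le1/j$ automatically. The vector $y$ is uniform on a sphere of dimension $d-2\ge1$, so $|e'\cdot y|^2\le1/j$ has probability $\gtrsim j^{-1/2}$. This proves the claim, and it is where $d\ge3$ is essential.

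On this event, $|XY_v(E)|\gtrsim j^{-1/2}$. For every $E$, it follows that
$$\mathbb E|XH(E)|\gtrsim j^{-(d+1)/4}\gtrsim j^{-1/4}\,\mathbb E\|H\|_1.$$
Integrate over $E$, choose a realization of $H$, and take its real or imaginary part. This proves Result 2.

Normalize $\|H\|_1=2$, and let $\mu_j$ and $\nu_j$ have the positive and negative parts of $H$ as densities. Results 1 and 2 give
$$\mathrm{STSW}_1(\mu_j,\nu_j)\lesssim j^{-\frac{d+1}2},\qquad\mathrm{QSW}(\mu_j,\nu_j)\gtrsim j^{-\frac{d+1}2+\frac14}.$$
The theorem follows. ∎
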